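\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\XX}{\mathcal X}

\title{Asymptotic normality in semi-supervised unmatched linear regression using a change of measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Covariates and responses that were recorded separately can improve a regression estimate obtained from matched pairs. Balabdaoui and Chen combined the two kinds of data in an empirical likelihood, and used empirical process theory to show that its maximizer is asymptotically normal. In this work, we give a short and elementary proof of their theorem. The empirical likelihood is the exact likelihood of a model in which the unmatched responses are generated from the observed covariates. In that model the score is a sum of conditionally independent centered terms, and it suffices to compute a mean and a variance and to bound moments. No entropy bound, uniform law of large numbers or second derivative is used. The same argument covers non-integer noise exponents, an intercept, and Gaussian covariates with Gaussian noise. In particular, it justifies the formula for the statistical gain which Balabdaoui and Chen left as a conjecture.
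\end{abstract}

\section{Background and contributions}

\subsection{An overview}

Let
\[
Y=\beta_0^\top X+\epsilon ,
\]
where $X\in\R^p$, the vector $\beta_0$ is unknown, and the noise $\epsilon$ is independent of $X$ with a known density $f$. In unmatched regression, the laws of $X$ and $Y$ are sampled separately. \citet{AB} estimate $\beta_0$ from such data by deconvolution, but the two marginal laws need not identify it; see \citet{BSS}. \citet{BC} add a sample of matched pairs and maximize a combined likelihood. Their main result, Theorem 2 in that paper, states that the maximizer is asymptotically normal with an explicit sandwich covariance. A counterpart for binary responses is given in \citet{BC2}.

The proof in \citet{BC} has three parts. Consistency comes from a uniform law of large numbers, based on VC and bracketing bounds. The score is then linearized by placing its random remainders in H\"older classes of order $p+1$. Finally, the Hessian is treated in a similar way. The closest general results concern simulated likelihood, where one set of Monte Carlo draws plays the role of the unmatched covariates. There, \citet{SG} obtain a covariance of the same type, assuming two continuous derivatives and Glivenko--Cantelli and Donsker properties. \citet{AGHL} allow non-smooth criteria by means of $U$-processes.

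We take a different route, which is to study the score under a law for which it is exactly centered. The devices that we use are classical. Returning from that law to the true one is an instance of Le Cam's contiguity, and discarding distant parameters with a test is familiar from the Bernstein--von Mises theorem; see \citet[Chapters 6 and 10]{vdV}. Controlling a likelihood ratio through its $q$-th root, with $q$ larger than the dimension, is an idea of \citet{IH}. The representation of a mixture score as a conditional expectation is Fisher's identity; see \citet{Louis}. No theorem from these works is invoked below. Apart from textbook probability and analysis, we only quote the Marcinkiewicz--Zygmund moment inequality.

\subsection{The setting and contributions}

The data consist of three mutually independent i.i.d.\ samples:
\begin{itemize}
\item unmatched covariates $\tilde X_1,\dots,\tilde X_n$, distributed as $X$;
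\item unmatched responses $\tilde Y_1,\dots,\tilde Y_n$, distributed as $Y$;
\item matched pairs $(X_1,Y_1),\dots,(X_m,Y_m)$, distributed as $(X,Y)$.
\end{itemize}
Put $N=n+m$. The density of $Y$ and its empirical version at $\beta$ are
\[
g(y)=\E f(y-\beta_0^\top X),\qquad \hat g_\beta(y)=\frac1n\sum_{i=1}^n f(y-\beta^\top\tilde X_i).
\]
The semi-supervised learning empirical maximum likelihood estimator (SSLEMLE) $\widehat\beta_{n,m}$ is any measurable maximizer over $\R^p$ of
\[
\ell_{n,m}(\beta)=\frac1N\sum_{j=1}^n\log\hat g_\beta(\tilde Y_j)+\frac1N\sum_{k=1}^m\log f(Y_k-\beta^\top X_k).
\]
The estimator, its limiting covariance and the gain formula are due to \citet{BC}. This paper contributes the following.
\begin{itemize}
\item We prove their asymptotic normality theorem from first principles. One calculus inequality, used twice, gives both the $\sqrt N$-rate over all of $\R^p$ and the local quadratic expansion of $\ell_{n,m}$.
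\item We treat Laplace noise together with all other cases. It is included in their statement, but the matched log-likelihood is then piecewise linear, so an argument through its Hessian does not apply as written.
\item We weaken the assumptions enough to include the Gaussian model in which they compute the statistical gain.
\end{itemize}

\subsection{Outline of the paper}

Section \ref{sec:est} introduces the change of measure and states $\sqrt N$-consistency. Section \ref{sec:wc} deals with asymptotic normality and the gain, and Section \ref{sec:disc} discusses the scope of the argument. The proofs are in Appendix A. Appendix B contains two standard inequalities and the verification of the assumptions.

\section{The SSLEMLE as an exact maximum likelihood estimator}\label{sec:est}

\subsection{Assumptions and existence}

We keep the first two assumptions of \citet{BC}.
\begin{description}
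\item[(A0)] $f(t)=c_\alpha\exp(-d^{-\alpha}|t|^\alpha)$ for some real $\alpha\ge1$ and $d>0$.
\item[(A1)] $n,m\to\infty$ with $m/n\to\lambda\in(0,1)$.
\end{description}
Their other assumptions are (A2) that $\PP(v^\top X=0)=0$ for all $v\ne0$, (A3) that $X$ is bounded, and (A4) that $\alpha$ is an integer. We drop (A4) and replace the other two by the following.
\begin{description}
\item[(A2$'$)] $\E[XX^\top]$ is positive definite.
\item[(A3$'$)] All moments of $X$ are finite, and
\[
\kappa(\beta)=\int\frac{\E[f(y-\beta^\top X)^2]}{g(y)}\,dy
\]
is bounded in a neighborhood of $\beta_0$.
\end{description}
The number $\kappa(\beta_0)-1$ is the $\chi^2$-mutual information of $X$ and $Y$. Its role in the convergence of smoothed empirical measures is known from \citet{GGNP}; see also \citet{GK}, who note that it is finite in the Gaussian case.

\begin{lemma}\label{lem:ass}
Suppose that (A0) holds. Then (A3$\,'$) is satisfied if $\E\exp(t\|X\|^\alpha)<\infty$ for all $t>0$, and also if $\alpha=2$ and $X$ is Gaussian. In particular, (A2) and (A3) imply (A2$\,'$) and (A3$\,'$).
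\end{lemma}

From now on, (A0), (A1), (A2$'$) and (A3$'$) are in force. The function $\ell_{n,m}$ is continuous and bounded above by $\log c_\alpha-N^{-1}d^{-\alpha}\sum_k|Y_k-\beta^\top X_k|^\alpha$. Hence a maximizer exists whenever $X_1,\dots,X_m$ span $\R^p$. By (A2$'$) this event has probability tending to one, and outside it $\widehat\beta_{n,m}$ may be defined arbitrarily.

\subsection{The change of measure}

Write $\XX=(\tilde X_1,\dots,\tilde X_n)$ and $\beta_h=\beta_0+h/\sqrt N$ for $h\in\R^p$. We suppress the dependence on $m$ in the notation. Besides the true law $\PP$, consider the law $\Q_h$, with expectation $\E_h$, under which all covariates are sampled as before and
\[
\tilde Y_j=\beta_h^\top\tilde X_{\pi_j}+\tilde\epsilon_j,\qquad Y_k=\beta_h^\top X_k+\epsilon_k .
\]
Here the $\pi_j$ are uniform on $\{1,\dots,n\}$, the errors have density $f$, and all of them are independent of each other and of the covariates. Given $\XX$, the $\tilde Y_j$ are then i.i.d.\ with density $\hat g_{\beta_h}$. Thus the likelihood ratio of the data, for $\Q_h$ against $\PP$, is
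\[
L_n(h)=\prod_{j=1}^n\frac{\hat g_{\beta_h}(\tilde Y_j)}{g(\tilde Y_j)}\ \prod_{k=1}^m\frac{f(Y_k-\beta_h^\top X_k)}{f(Y_k-\beta_0^\top X_k)} .
\]
In other words, every function $V\ge0$ of the data satisfies
\begin{equation}\label{eq:com}
\E[L_n(h)V]=\E_h[V].
\end{equation}
Since $\log L_n(h)-N\ell_{n,m}(\beta_h)$ does not depend on $h$, the vector $\hat h=\sqrt N(\widehat\beta_{n,m}-\beta_0)$ maximizes $L_n$.

Let $\phi(t)=\alpha d^{-\alpha}|t|^{\alpha-1}\operatorname{sgn}(t)$, so that $f'=-\phi f$ away from $0$. The function $\log L_n$ is locally Lipschitz, and its gradient at almost every $h$ is
\[
S_n(h)=\frac1{\sqrt N}\Big(\sum_{j=1}^n\hat s_{\beta_h}(\tilde Y_j)+\sum_{k=1}^mX_k\,\phi(Y_k-\beta_h^\top X_k)\Big),
\qquad
\hat s_\beta(y)=\frac{\frac1n\sum_i\tilde X_i\,(\phi f)(y-\beta^\top\tilde X_i)}{\hat g_\beta(y)} .
\]
The next lemma shows that the random denominator is harmless under $\Q_h$. The one after it brings us back to $\PP$.

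\begin{lemma}\label{lem:mom}
For all $\beta\in\R^p$ and $r\ge2$,
\begin{equation}\label{eq:jensen}
\int\hat s_\beta\,\hat g_\beta\,dy=0,\qquad \E\int\|\hat s_\beta\|^r\,\hat g_\beta\,dy\le\E\|X\phi(\epsilon)\|^r<\infty .
\end{equation}
Moreover, $\sup_{n,h}\E_h\|S_n(h)\|^r<\infty$.
\end{lemma}

\begin{lemma}\label{lem:cont}
It holds that $1/L_n(0)=O_{\PP}(1)$.
\end{lemma}

\subsection{Consistency}

These two lemmas give the rate of convergence directly, with no preliminary restriction to a compact set.

\begin{theorem}\label{thm:rate}
Under (A0), (A1), (A2$\,'$) and (A3$\,'$), we have $\sqrt{n+m}\,(\widehat\beta_{n,m}-\beta_0)=O_{\PP}(1)$.
\end{theorem}

\section{Weak convergence and statistical gain}\label{sec:wc}

\subsection{Asymptotic normality}

Define
\[
s(y)=\frac{\E[X\,(\phi f)(y-\beta_0^\top X)]}{g(y)},\qquad \psi(x)=\int s(y)f(y-\beta_0^\top x)\,dy .
\]
Then $s(Y)=\E[X\phi(\epsilon)\mid Y]$ and $\psi(X)=\E[s(Y)\mid X]$. Like $X\phi(\epsilon)$, these vectors are therefore centered and have all moments. The three covariance matrices are
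\[
\Gamma_1=\E[s(Y)s(Y)^\top],\qquad\Gamma_2=\E[\psi(X)\psi(X)^\top],
\]
and, since $|\epsilon/d|^\alpha$ has the Gamma distribution with shape $1/\alpha$,
\[
\Sigma_2=\E[\phi(\epsilon)^2]\,\E[XX^\top]=\frac{\alpha^2}{d^2}\,\frac{\Gamma(2-1/\alpha)}{\Gamma(1/\alpha)}\,\E[XX^\top].
\]
As $\phi f=-f'$, they coincide with the matrices so named in \citet{BC}. Put
\[
J=\frac{\Gamma_1+\lambda\Sigma_2}{1+\lambda},\qquad
W_n=\frac1{\sqrt N}\Big(\sum_{j=1}^ns(\tilde Y_j)-\sum_{i=1}^n\psi(\tilde X_i)+\sum_{k=1}^mX_k\,\phi(Y_k-\beta_0^\top X_k)\Big).
\]
The matrix $J$ is positive definite by (A2$'$). We need to approximate the score at only one point $h$ at a time, and only under the corresponding law $\Q_h$.

\begin{lemma}\label{lem:score}
For each fixed $h$, the remainder $R_n(h)=S_n(h)-W_n+Jh$ tends to $0$ in $\Q_h$-probability.
\end{lemma}

We can now state the main theorem. By Lemma \ref{lem:ass}, it contains Theorem 2 of \citet{BC}, which assumes (A0)--(A4).

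\begin{theorem}\label{thm:main}
Under (A0), (A1), (A2$\,'$) and (A3$\,'$),
\[
\sqrt{n+m}\,(\widehat\beta_{n,m}-\beta_0)=J^{-1}W_n+o_{\PP}(1)\ \to_d\ \mathcal N(0,\Sigma_{\mathrm{SSL}}),
\]
where
\[
\Sigma_{\mathrm{SSL}}=\Big(\frac{\Gamma_1+\lambda\Sigma_2}{1+\lambda}\Big)^{-1}\,\frac{\Gamma_1+\Gamma_2+\lambda\Sigma_2}{1+\lambda}\,\Big(\frac{\Gamma_1+\lambda\Sigma_2}{1+\lambda}\Big)^{-1}.
\]
\end{theorem}

The change of measure explains the term $\Gamma_2$. The likelihood centers $s(\tilde Y_j)$ at its mean under $\hat g_{\beta_0}$, rather than under $g$. That mean is $n^{-1}\sum_i\psi(\tilde X_i)$, and its covariance is $\Gamma_2/n$.

\subsection{The statistical gain for Gaussian covariates}

On the scale $\sqrt m$, the asymptotic covariances of the matched MLE and of the SSLEMLE are $\Sigma_2^{-1}$ and $\frac\lambda{1+\lambda}\Sigma_{\mathrm{SSL}}$. The gain is the ratio of the volumes of the resulting confidence ellipsoids,
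\[
G=\Big(\det\Sigma_2^{-1}\Big/\det\big(\tfrac{\lambda}{1+\lambda}\Sigma_{\mathrm{SSL}}\big)\Big)^{1/2}.
\]
\citet[Theorem 3]{BC} evaluate $G$ in the Gaussian model. They regard the result as a conjecture, because (A3) fails there and their limit theorem is not available. Theorem \ref{thm:main} supplies the missing step.

\begin{theorem}\label{thm:gain}
Suppose that (A1) holds, $\epsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$, and $X\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. Define
\[
\eta=\frac{\beta_0^\top\Sigma\beta_0}{\sigma^2},\quad
\theta=\frac\eta{1+\eta},\quad
\omega=\frac{\mu^\top\Sigma^{-1}\mu}{1+\mu^\top\Sigma^{-1}\mu},\quad
\zeta^2=\frac{(\mu^\top\beta_0)^2}{(\beta_0^\top\Sigma\beta_0)(\mu^\top\Sigma^{-1}\mu)},
\]
with $\zeta=0$ if $\mu=0$ or $\beta_0=0$. Then the conclusion of Theorem \ref{thm:main} holds, and the gain is $G=D(1,1)/\sqrt{D(1+\theta,1+\theta^2)}$, where
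\[
D(a,b)=1+\frac a\lambda\,\frac{\omega}{1+\eta}+\frac b\lambda\,\frac{2\eta(1-\omega\zeta^2)}{(1+\eta)^2}+\frac{ab}{\lambda^2}\,\frac{2\eta\,\omega(1-\zeta^2)}{(1+\eta)^3}.
\]
\end{theorem}

Their formula for $\mu\neq0$ is obtained by writing $\omega=1/(1+\rho)$, and their formula for $\mu=0$ by taking $\omega=0$.

\section{Conclusions and discussion}\label{sec:disc}

The argument rests on the fact that $\hat g_\beta$ is itself a probability density. Through (\ref{eq:com}), the $q$-th moment of the gradient of $L_n^{1/q}$ becomes a moment of a score under its own law. The uniform law of large numbers in Theorem 1 of \citet{BC} is then not needed, and we have not reproved it. We never use a density for $X$, so discrete covariates and an intercept are allowed. By Lemma \ref{lem:ass}, all six simulation designs in their Table 1 are covered.

Assumption (A3$'$) still restricts the tails of the covariate relative to those of the noise. When $\kappa(\beta_0)=\infty$, the proof of Lemma \ref{lem:cont} no longer applies, and we make no claim about the limit of the estimator.

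\section*{Appendix A: Proofs of the main results}

Throughout, $q=p+1$, and $C$ denotes constants that do not depend on $n$ or $h$. The moment inequality (\ref{eq:mz}) and Morrey's inequalities (\ref{eq:sup}) and (\ref{eq:osc}) are recalled in Appendix B.

\subsection*{A.1\quad Proofs for Section \ref{sec:est}}

\begin{proof}[Proof of Lemma \ref{lem:mom}]
Write $\beta=\beta_h$. By Bayes' formula,
\[
\hat s_\beta(\tilde Y_j)=\E_h\big[\tilde X_{\pi_j}\phi(\tilde\epsilon_j)\mid\tilde Y_j,\XX\big].
\]
The vector $\tilde X_{\pi_j}\phi(\tilde\epsilon_j)$ has the law of $X\phi(\epsilon)$, and it is centered given $\XX$ because $\phi$ is odd. Together with Jensen's inequality, this gives (\ref{eq:jensen}). Under $\Q_h$ and given $\XX$, the $N$ summands of $S_n(h)$ are thus independent and centered. The last claim follows by applying (\ref{eq:mz}) conditionally on $\XX$ and taking expectations.
\end{proof}

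\begin{proof}[Proof of Lemma \ref{lem:cont}]
We have $L_n(0)=\prod_j(1+\xi_j)$ with $\xi_j=\hat g_{\beta_0}(\tilde Y_j)/g(\tilde Y_j)-1$. Given $\tilde Y_j=y$, the variable $\xi_j$ is an average of $n$ bounded, centered i.i.d.\ variables, whose variance $v(y)$ satisfies $\int vg\,dy\le\kappa(\beta_0)$. Given $\XX$, the $\xi_j$ are independent, and they are centered because $\hat g_{\beta_0}$ integrates to one. Therefore
\[
\E\Big(\sum_j\xi_j\Big)^2=\E\sum_j\xi_j^2\le\kappa(\beta_0).
\]
Next, by dominated convergence,
\[
\PP\big(\min_j\xi_j<-\tfrac12\big)\le\int n\,\PP\big(|\xi_1|>\tfrac12\mid\tilde Y_1=y\big)\,g(y)\,dy\to0 .
\]
Indeed, the integrand is at most $4v(y)g(y)$ by Chebyshev's inequality, and for fixed $y$ it is $O(1/n)$ by (\ref{eq:mz}) with $r=4$. Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, with probability tending to one we have $\log L_n(0)\ge\sum_j\xi_j-\sum_j\xi_j^2$. The right side is $O_\PP(1)$.
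\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Let $M\ge1$; the constants in this proof do not depend on $M$. The function $u=L_n^{1/q}$ has gradient $uS_n/q$. Applying (\ref{eq:sup}) to it on unit balls gives
\begin{equation}\label{eq:tail}
\sup_{\|h\|\ge M+1}L_n(h)\le C\int_{\|h\|\ge M}L_n(h)\big(1+\|S_n(h)\|^q\big)\,dh .
\end{equation}

We use the matched sample to find an event that is likely under $\PP$ and unlikely under $\Q_h$ for large $h$. Put
\[
T_n(h)=\frac1{\sqrt N}\sum_{k=1}^mX_k(Y_k-\beta_h^\top X_k),\qquad K_n=\frac1N\sum_{k=1}^mX_kX_k^\top,
\]
so that $T_n(h)=T_n(0)-K_nh$. Fix $c>0$ such that the smallest eigenvalue of $\frac\lambda{1+\lambda}\E[XX^\top]$ exceeds $2c$. Let $A$ be the event that $\|T_n(0)\|\le cM$ and all eigenvalues of $K_n$ are at least $2c$. Chebyshev's inequality and the law of large numbers give $\PP(A^c)\le CM^{-2}+o(1)$.

Let $\|h\|\ge M$. On $A$ we have $\|T_n(h)\|\ge c\|h\|$. Under $\Q_h$, however, $T_n(h)=N^{-1/2}\sum_kX_k\epsilon_k$ has bounded moments by (\ref{eq:mz}). Hence $\Q_h(A)\le C\|h\|^{-2q}$. Combining (\ref{eq:tail}), (\ref{eq:com}), the Cauchy--Schwarz inequality and Lemma \ref{lem:mom}, we get
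\[
\E\Big[\one_A\sup_{\|h\|\ge M+1}L_n(h)\Big]
\le C\int_{\|h\|\ge M}\E_h\big[\one_A(1+\|S_n(h)\|^q)\big]\,dh
\le C\int_{\|h\|\ge M}\frac{dh}{\|h\|^{q}}\le\frac CM .
\]
On $A$ the maximizer exists and $L_n(\hat h)\ge L_n(0)$. Markov's inequality now yields
\[
\PP(\|\hat h\|\ge M+1)\le\PP(A^c)+\PP\big(L_n(0)<M^{-1/2}\big)+CM^{-1/2}.
\]
Let $n\to\infty$ and then $M\to\infty$, using Lemma \ref{lem:cont} for the middle term.
\end{proof}

\subsection*{A.2\quad Proofs for Section \ref{sec:wc}}

\begin{proof}[Proof of Lemma \ref{lem:score}]
Put $\delta_k=h^\top X_k/\sqrt N$. Under $\Q_h$ we have $S_n(h)-W_n=I_n+II_n$, where
\[
I_n=\frac1{\sqrt N}\sum_{k=1}^mX_k\big(\phi(\epsilon_k)-\phi(\epsilon_k+\delta_k)\big),\qquad
II_n=\frac1{\sqrt N}\sum_{j=1}^n\Big(\hat s_{\beta_h}(\tilde Y_j)-s(\tilde Y_j)+\int s\,\hat g_{\beta_0}\,dy\Big).
\]
We compute the mean and bound the variance (the trace of the covariance) of each part. For the means we use
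\begin{equation}\label{eq:ftc}
f(y-\beta_h^\top x)-f(y-\beta_0^\top x)=\frac{x^\top h}{\sqrt N}\int_0^1(\phi f)(y-\beta_{th}^\top x)\,dt ,
\end{equation}
which holds for all $\alpha\ge1$ because $f$ is absolutely continuous.

\medskip\noindent\emph{The matched part.}
Let $\delta=h^\top X/\sqrt N$. The function $\phi$ grows at most polynomially and is continuous away from $0$. By dominated convergence, the variance of $I_n$ is at most $\E\|X(\phi(\epsilon)-\phi(\epsilon+\delta))\|^2\to0$. Integrating (\ref{eq:ftc}) against $x\,\phi(y-\beta_0^\top x)$ and using dominated convergence again,
\[
\E_hI_n=-\frac mN\int_0^1\E\big[XX^\top\phi(\epsilon+t\delta)\phi(\epsilon)\big]h\,dt\ \to\ -\frac\lambda{1+\lambda}\Sigma_2h .
\]

\medskip\noindent\emph{The unmatched part.}
Let $Y$ have density $g$ and be independent of $\XX$. Put
\[
w_\beta=\hat g_\beta(Y)/g(Y),\qquad U_\beta=w_\beta^{1/2}\,\hat s_\beta(Y),\qquad V_\beta=w_\beta^{1/2}\,s(Y).
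\]
We claim that, as $n\to\infty$ and $\beta\to\beta_0$ jointly,
\begin{equation}\label{eq:L2}
U_\beta\to s(Y)\quad\text{and}\quad V_\beta\to s(Y)\quad\text{in }L_2 .
\end{equation}
Fix $y$ outside the countable set of atoms of $\beta_0^\top X$. Since $f$ and $\phi f$ are bounded, the numerator and the denominator of $\hat s_\beta(y)$ are averages with variance $O(1/n)$, uniformly in $\beta$. Their means tend to $s(y)g(y)$ and $g(y)>0$ by dominated convergence. So (\ref{eq:L2}) holds in probability. It remains to bound third moments. By Young's inequality,
\[
\|U_\beta\|^3\le w_\beta^2+w_\beta\|\hat s_\beta(Y)\|^6,\qquad\|V_\beta\|^3\le w_\beta^2+\|s(Y)\|^{12}.
\]
The right sides have bounded expectations for $\beta$ near $\beta_0$, by (\ref{eq:jensen}) and because $\E w_\beta^2\le\kappa(\beta)$ by Jensen's inequality. This proves (\ref{eq:L2}).

Given $\XX$, whose law is the same under $\PP$ and $\Q_h$, the summands of $II_n$ are i.i.d. The conditional variance of $II_n$ is therefore at most
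\[
\int\|\hat s_{\beta_h}-s\|^2\,\hat g_{\beta_h}\,dy=\E\big[\|U_{\beta_h}-V_{\beta_h}\|^2\mid\XX\big].
\]
By (\ref{eq:jensen}) and (\ref{eq:ftc}), its conditional mean is, for large $n$,
\[
-\frac n{\sqrt N}\int s\,(\hat g_{\beta_h}-\hat g_{\beta_0})\,dy=-\frac nN\int_0^1\E\big[V_{\beta_{th}}U_{\beta_{th}}^\top\mid\XX\big]h\,dt .
\]
By (\ref{eq:L2}), these two quantities converge in $L_1$ to $0$ and to $-\Gamma_1h/(1+\lambda)$ respectively. Chebyshev's inequality now shows that $I_n+II_n\to-Jh$ in $\Q_h$-probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under $\PP$, the three sums in $W_n$ are independent and have centered i.i.d.\ terms. By the central limit theorem,
\[
W_n\to_d\mathcal N\Big(0,\frac{\Gamma_1+\Gamma_2+\lambda\Sigma_2}{1+\lambda}\Big).
\]
It remains to show that $\hat h-\bar h=o_\PP(1)$, where $\bar h=J^{-1}W_n$. Define
\[
\Delta_n(h)=\log\frac{L_n(h)}{L_n(0)}-h^\top W_n+\frac12h^\top Jh ,
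\]
so that $\Delta_n(0)=0$ and $\nabla\Delta_n=R_n$ almost everywhere.

Fix $M$, on which constants may now depend, and let $B=\{\|W_n\|\le M\}$. On $B$ we have $e^{\Delta_n(h)}\le CL_n(h)/L_n(0)$ for $\|h\|\le M$. Apply (\ref{eq:osc}) to $u=e^{\Delta_n/q}$, whose gradient is $uR_n/q$, and then use (\ref{eq:com}):
\[
\E\Big[\one_B\,L_n(0)\sup_{\|h\|\le M}\big|e^{\Delta_n(h)/q}-1\big|^q\Big]\le C\int_{\|h\|\le M}\E_h\big[\one_B\|R_n(h)\|^q\big]\,dh .
\]
Here $\one_B\|R_n(h)\|\le\|S_n(h)\|+C$, whose moment of order $2q$ under $\Q_h$ is bounded by Lemma \ref{lem:mom}. Thus the integrand is bounded, and by Lemma \ref{lem:score} it tends to $0$ for each $h$. The integral therefore tends to $0$, and Lemma \ref{lem:cont} gives
\[
\one_B\sup_{\|h\|\le M}|\Delta_n(h)|=o_\PP(1).
\]
This holds for every $M$. The vectors $W_n$ and $\bar h$ are $O_\PP(1)$, and so is $\hat h$ by Theorem \ref{thm:rate}. Hence $\Delta_n(\hat h)$ and $\Delta_n(\bar h)$ are $o_\PP(1)$. Finally, the inequality $L_n(\hat h)\ge L_n(\bar h)$ rearranges to
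\[
\frac12(\hat h-\bar h)^\top J(\hat h-\bar h)\le\Delta_n(\hat h)-\Delta_n(\bar h)=o_\PP(1).
\]
Since $J$ is positive definite, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gain}]
Theorem \ref{thm:main} applies by Lemma \ref{lem:ass}. Put $\tau^2=\sigma^2(1+\eta)$, $Z=(Y-\beta_0^\top\mu)/\tau\sim\mathcal N(0,1)$ and $Z_1=\E[Z\mid X]\sim\mathcal N(0,\theta)$. As $s$ is the score at $\beta_0$ of the family $\mathcal N(\beta^\top\mu,\beta^\top\Sigma\beta+\sigma^2)$,
\[
s(Y)=\frac\mu\tau Z+\frac{\Sigma\beta_0}{\tau^2}(Z^2-1),\qquad\psi(X)=\frac\mu\tau Z_1+\frac{\Sigma\beta_0}{\tau^2}(Z_1^2-\theta).
\]
Thus $\Gamma_1=FF^\top$ and $\Gamma_2=F\operatorname{diag}(\theta,\theta^2)F^\top$, where $F$ has the two columns $\mu/\tau$ and $\sqrt2\,\Sigma\beta_0/\tau^2$. Also,
\[
\Sigma_2^{-1}=\sigma^2(\Sigma+\mu\mu^\top)^{-1}=\sigma^2\big(\Sigma^{-1}-(1-\omega)\Sigma^{-1}\mu\mu^\top\Sigma^{-1}\big).
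\]
Hence the $2\times2$ matrix $H=F^\top\Sigma_2^{-1}F$ satisfies
\[
H_{11}=\frac\omega{1+\eta},\qquad H_{22}=\frac{2\eta(1-\omega\zeta^2)}{(1+\eta)^2},\qquad H_{12}^2=\frac{2\eta\,\omega(1-\omega)\zeta^2}{(1+\eta)^3}.
\]
By Sylvester's determinant identity,
\[
\det\big(\mathrm{Id}_p+\lambda^{-1}\Sigma_2^{-1}F\operatorname{diag}(a,b)F^\top\big)=\det\big(\mathrm{Id}_2+\lambda^{-1}\operatorname{diag}(a,b)H\big)=D(a,b).
\]
The formula follows, since the definition of $G$ can be written as
\[
G=\frac{\det(\mathrm{Id}_p+\lambda^{-1}\Sigma_2^{-1}\Gamma_1)}{\det\big(\mathrm{Id}_p+\lambda^{-1}\Sigma_2^{-1}(\Gamma_1+\Gamma_2)\big)^{1/2}}.\qedhere
\]
\end{proof}

\section*{Appendix B: Auxiliary results and their proofs}

We use the Marcinkiewicz--Zygmund inequality \citep[Section 10.3]{CT} in the following form, obtained by applying it to each coordinate and using Jensen's inequality. If $\xi_1,\dots,\xi_l$ are independent centered vectors in $\R^p$ and $r\ge2$, then
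\begin{equation}\label{eq:mz}
\E\Big\|\frac1{\sqrt l}\sum_{i=1}^l\xi_i\Big\|^r\le\frac{C_{r,p}}l\sum_{i=1}^l\E\|\xi_i\|^r .
\end{equation}
The second tool is Morrey's inequality, whose usual proof we include.

\begin{lemma}
Let $u$ be Lipschitz on a closed ball $\mathcal B\subset\R^p$, and let $q=p+1$. For all $a,b\in\mathcal B$,
\begin{align}
|u(a)|^q&\le C\int_{\mathcal B}\big(|u|^q+\|\nabla u\|^q\big),\label{eq:sup}\\
|u(a)-u(b)|^q&\le C\int_{\mathcal B}\|\nabla u\|^q,\label{eq:osc}
\end{align}
where $C$ depends only on $p$ and on the radius of $\mathcal B$.
\end{lemma}

\begin{proof}
Let $Z$ be uniform on $\mathcal B$. For $0<t\le1$, the point $a+t(Z-a)$ lies in $\mathcal B$ and has density at most $Ct^{-p}$. By H\"older's inequality,
\[
|u(a)-\E u(Z)|\le C\int_0^1\E\|\nabla u(a+t(Z-a))\|\,dt\le C\Big(\int_{\mathcal B}\|\nabla u\|^q\Big)^{1/q}\int_0^1t^{-p/q}\,dt .
\]
The last integral is finite. This bound at $a$ and at $b$ gives (\ref{eq:osc}). Together with $|\E u(Z)|^q\le C\int_{\mathcal B}|u|^q$, it gives (\ref{eq:sup}).
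\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ass}]
In both cases $X$ has all moments. For real $y$ and $t$ we have
\[
\big||y-t|^\alpha-|y|^\alpha\big|\le\tfrac14|y|^\alpha+C|t|^\alpha ,
\]
because the first term on the right suffices when $|t|/|y|$ is small, and the second suffices otherwise. Hence
\[
\E[f(y-\beta^\top X)^2]\le c_\alpha^2\,e^{-\frac32|y/d|^\alpha}\,\E e^{C|\beta^\top X|^\alpha},\qquad
g(y)\ge c_\alpha\,e^{-\frac54|y/d|^\alpha}\,\E e^{-C|\beta_0^\top X|^\alpha}.
\]
Under the exponential moment condition, the integrand of $\kappa(\beta)$ is thus at most $Ce^{-|y/d|^\alpha/4}$ for $\beta$ in a bounded set. This covers (A3). Also, (A2) gives $\E(v^\top X)^2>0$ for $v\ne0$, which is (A2$'$).

Now let $\epsilon\sim\mathcal N(0,\sigma^2)$ and $X\sim\mathcal N(\mu,\Sigma)$. Then $\E[f(y-\beta^\top X)^2]$ is a fixed multiple of the density of $\mathcal N(\beta^\top\mu,\beta^\top\Sigma\beta+\sigma^2/2)$. For $\beta$ near $\beta_0$, this law has a bounded mean and a variance between $\sigma^2/2$ and $\operatorname{Var}(Y)-\sigma^2/4$. Since $g$ is a Gaussian density with variance $\operatorname{Var}(Y)$, the integrand of $\kappa(\beta)$ is at most $Ce^{-y^2/C}$.
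\end{proof}

\end{document}
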